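\documentclass[11pt]{article}

\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,boxedminipage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\thmref}[1]{Theorem~\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\corref}[1]{Corollary~\ref{#1}}

\newenvironment{myalgo}[1]%
{\begin{center}\begin{boxedminipage}{0.92\linewidth}
\begin{center}\textbf{\texttt{#1}}\end{center}
\begin{tabbing}
..\=....\=....\=....\=....\= \+ \kill}%
{\end{tabbing}\end{boxedminipage}\end{center}}

\title{SDCA beyond the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
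We study regularized loss minimization with $n$ smooth non-convex losses whose
average is convex. The best known rate, in terms of the condition number
$\kappa$, is $O((n+n^{3/4}\kappa^{1/2})\log(1/\epsilon))$. We combine dual-free
SDCA with a soft cutting-plane method and obtain a rate that depends on the
smoothness in each direction, and not only in the worst one. It is never worse
than the known rate, and for linear predictors it is
$O((n+n^{4/5}\kappa^{2/5})\log(1/\epsilon))$, for all data and in all
dimensions. A lower bound for arbitrary randomized algorithms shows that the
general rate is optimal, up to logarithmic factors, for every smoothness
spectrum.
\end{abstract}

\section{Introduction}

Let $\phi_1,\ldots,\phi_n$ be differentiable losses with a convex average, let
$\lambda>0$, and consider
\[
\min_{w\in\reals^d} P(w) := \frac1n\sum_{i=1}^n \phi_i(w)+\frac\lambda2\|w\|^2 ~.
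\]
The individual losses need not be convex. We measure the cost of a method by
its number of \emph{evaluations}, each of which returns $\phi_i(w)$ and
$\nabla\phi_i(w)$ for one $i$ and one $w$. A \emph{pass} is $n$ evaluations.

Suppose that the losses are $L$-smooth and write $\kappa=L/\lambda$.
Shalev-Shwartz~\cite{S15} proved that a dual-free form of Stochastic Dual
Coordinate Ascent (SDCA) has cost $\tilde O(n+\kappa^2)$, and asked whether the
dependence on $\kappa$ can be improved. Acceleration lowered the cost to
$\tilde O(n+n^{3/4}\sqrt\kappa)$ \cite{S16,Garber16}, and
Katyusha~X~\cite{AZ18} attains $O((n+n^{3/4}\sqrt\kappa)\log(1/\epsilon))$.

These bounds charge every direction of $\reals^d$ for the curvature of the
worst one. We replace $L$ by a spectrum $L_1\ge\dots\ge L_d$ of directional
smoothness constants, and prove that for every threshold $\tau>0$ the problem
can be solved at cost
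\[
O\Big(\Big(n+n^{3/4}\sqrt{\tau/\lambda}
   +n\sum_{j:\,L_j>\tau}\ln\frac{L_j}{\tau}\Big)\log\frac1\epsilon\Big)~.
\]
A direction above the threshold thus costs an additive, logarithmic number of
passes. Taking $L_j=\tau=L$ recovers the rate of Katyusha~X. For linear
predictors, the setting in which SDCA was introduced, the spectrum always
decays. Per halving of the error, the number of passes then drops from
$(\kappa/\sqrt n)^{1/2}$ to $(\kappa/\sqrt n)^{2/5}$ whenever
$\kappa\ge\sqrt n$. We also prove a lower bound that matches the general rate,
up to logarithmic factors, for all $n$, $d$, $\lambda$ and all spectra.

The improvement has limits. The method must be given the smoothness matrix,
which for linear predictors is determined by the data. We bound evaluations and
not arithmetic operations. Finally, there is no gain for a flat spectrum in
high dimension, where the lower bound rules out more than a logarithmic one.

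\paragraph{Related work:}
For quadratics, it is classical that conjugate gradients pays additively for
outlying eigenvalues~\cite{AL86}. Spectral decay has also been used for ridge
regression~\cite{GOS16}, and for objectives that are quadratic or have a
Lipschitz Hessian~\cite{Liu23}. We need only Lipschitz gradients. The
center-of-gravity method~\cite{Levin65,Newman65} takes $\tilde O(d)$ passes.
Nesting an accelerated method inside a low-dimensional cutting-plane
method~\cite{GAG21} multiplies the two costs, whereas our bound adds them.
Losses that depend on few variables are treated in~\cite{Dong22}, but each of
them must be convex. The complexity of a single convex function whose
smoothness and domain have different geometries is studied
in~\cite{Loginov26}.

Zhou and Gu~\cite{ZG19} proved an $n^{3/4}\sqrt\kappa$ lower bound for
linear-span methods under mean-square smoothness. Peng, Tang and
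Jia~\cite{PTJ26} handle individually smooth losses and arbitrary randomized
methods by spreading a weak signal over all the losses. Their bounds concern
non-convex and Polyak--{\L}ojasiewicz objectives, and strongly convex ones when
$\kappa\le\sqrt n$. Both constructions are high-dimensional. To match our upper
bound, the dimension must be only of the order of the number of \emph{passes}.
For $n=1$ this was achieved by Braverman, Hazan, Simchowitz and
Woodworth~\cite{BHSW20}. We adopt their Wishart instance and their reduction
from estimating the smallest eigenvalue, and add a change-of-measure argument
that gains the factor $n$.

Our algorithm is assembled from known ideas. The inner loop uses the update and
potential of~\cite{S15}, followed by SARAH~\cite{SARAH17}, and stops by a
relative error test of Monteiro--Svaiter type~\cite{MS13}. The outer loop
couples two sequences as accelerated bundle-level methods do~\cite{Lan15}.
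Predicting with the mean of a log-concave posterior appears in~\cite{GNT04},
and comparing a Gaussian prior with a Gaussian centered at the solution appears
in~\cite{LS02,KN04}.

\section{SDCA with Soft Cuts}

We assume throughout that $\frac1n\sum_i\phi_i$ is convex, and that we are
given a positive semidefinite matrix $S$ such that
\begin{equation}\label{eqn:S}
\frac1n\sum_{i=1}^n\|\nabla\phi_i(u)-\nabla\phi_i(v)\|^2 ~\le~ (u-v)^\top S\,(u-v)
\qquad\text{for all } u,v~.
\end{equation}
Write $S=\sum_j L_j^2\,e_je_j^\top$, with orthonormal $e_j$ and
$L_1\ge\dots\ge L_d\ge0$. For $L$-smooth losses one may always take $S=L^2I$.

Fix a threshold $\tau\ge\sqrt n\,\lambda$. (In the bound of the introduction,
raising a smaller threshold to this value costs only a constant factor.) With
$\ln_+x=\ln\max\{1,x\}$, define
\[
\delta=\frac{2\tau}{\sqrt n}~,\qquad
M=\delta\sum_{j=1}^d\max\Big\{1,\frac{L_j^2}{\tau^2}\Big\}\,e_je_j^\top~,\qquad
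D=\frac12\ln\det\frac M\delta=\sum_{j=1}^d\ln_+\frac{L_j}\tau~.
\]
Let $\|g\|_*=\|M^{-1/2}g\|$ and $f_i(w)=\phi_i(w)+\frac\lambda2\|w\|^2$. The
first procedure takes an approximate proximal step from a point $y$ in the
metric $M$. All indices are drawn uniformly and independently from $[n]$.

\begin{myalgo}{Step($y$)}
\textbf{Define:} $\psi_i(u)=f_i(y+M^{-1/2}u)$,~
  $h_i(u)=\psi_i(u)+\frac12\|u\|^2$,~ $H=\frac1n\sum_i h_i$,~ $m=36n$ \\
\textbf{Repeat} \+ \\
(SDCA) Set $u_0=0$ and $\alpha_i=\nabla H(0)-\nabla\psi_i(0)$ for all $i$ \\
\textbf{For} $t=0,\ldots,m-1$ \+ \\
Draw $i$ and let $v=\nabla\psi_i(u_t)+\alpha_i$ \\
$\alpha_i\leftarrow\alpha_i-\frac12v$,~~ $u_{t+1}=u_t-\frac1{2n}v$ \- \\
(SARAH) Set $s_0=\frac1m\sum_{t<m}u_t$ and $v_0=\nabla H(s_0)$ \\
\textbf{For} $t=0,\ldots,m-1$ \+ \\
$s_{t+1}=s_t-\frac1{24n}v_t$ \\
Draw $i$ and let $v_{t+1}=v_t+\nabla h_i(s_{t+1})-\nabla h_i(s_t)$ \- \\
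Draw $u$ uniformly from $s_0,\ldots,s_{m-1}$ \- \\
\textbf{Until} $\|\nabla H(u)\|\le\|u\|$ \\
\textbf{Output:} $w=y+M^{-1/2}u$, together with $P(w)$ and $g=\nabla P(w)$
\end{myalgo}

The main procedure keeps an iterate $x$ and a weight function $\pi$ on
$\reals^d$, which records where the minimizer may lie. It repeatedly tries to
move $x$ towards the mean of $\pi$. When an attempt fails, it lowers the weight
on one side of a hyperplane. We call this a \emph{cut}.

\begin{myalgo}{Soft-Cut SDCA($P,S,\tau,w^{(0)},\epsilon_0,\epsilon$)}
\textbf{Input:} a point $w^{(0)}$, a bound $\epsilon_0\ge P(w^{(0)})-\min P$,
  an accuracy $\epsilon\le\epsilon_0/2$ \\
\textbf{Initialize:} $x=w^{(0)}$,~ $a=\frac1{16}\sqrt{\lambda/\delta}$,~
  $N=\lceil 54\sqrt{\delta/\lambda}+11D\rceil$ \\
\textbf{For} each stage $l=1,\ldots,\lceil\log_2(\epsilon_0/\epsilon)\rceil$ \+ \\
Set $\Delta=2^{-l}\epsilon_0$ and $\gamma=\sqrt{\Delta/a}$ \\
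Let $\pi$ be the density of $\mathcal N\big(x,\frac{\gamma^2}{16\delta}I\big)$ \\
\textbf{For} $N$ rounds \+ \\
$z=\int v\,\pi(v)\,dv\,\big/\int\pi(v)\,dv$ \\
Obtain $w,P(w),g$ from \texttt{Step}$((1-a)x+az)$; if $g=0$, output $w$ and stop \\
\textbf{If} $P(w)\le P(x)-a\Delta/2$:~ (move)~ $x\leftarrow w$ \\
\textbf{Else}:~ (cut)~ $\pi\leftarrow\pi\,e^{-c}$, where
  $c(v)=\max\Big\{0,\,1+\frac{2\,g^\top(v-z)}{\gamma\|g\|_*}\Big\}$ \- \- \\
\textbf{Output:} $x$
\end{myalgo}

Two properties are immediate. The value $P(x)$ never increases, and $\pi$
remains log-concave because every $c$ is convex. Computing $z$ requires no
evaluations. After $j$ cuts, $\pi$ is still Gaussian in the directions
orthogonal to the $j$ gradients, so $z$ is given by a log-concave integral in
at most $j$ dimensions. The analysis uses only that every closed half-space
containing $z$ carries at least a quarter of the weight. This leaves room for
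estimating $z$ by sampling, as in~\cite{BV04}, but we do not analyze the cost
of doing so.

\section{Analysis}

Our main result is the following. The accuracy is guaranteed with probability
one, and only the cost is random. We denote the minimizer of $P$ by $w^*$.

\begin{theorem}\label{thm:upper}
Suppose that $\frac1n\sum_i\phi_i$ is convex and that \eqref{eqn:S} holds. For
every $\tau\ge\sqrt n\,\lambda$, Soft-Cut SDCA outputs a point $w$ with
$P(w)-P(w^*)\le\epsilon$, and its expected number of evaluations is
\[
O\left(\Big(n^{3/4}\sqrt{\frac\tau\lambda}
  +n\sum_{j=1}^d\ln_+\frac{L_j}\tau\Big)\log\frac{\epsilon_0}\epsilon\right),
\]
where the hidden constant is universal.
\end{theorem}

A bound on the trace of $S$ already lowers the exponent of the condition
number.

\begin{corollary}\label{cor:trace}
For a suitable $\tau$, the expected number of evaluations in
\thmref{thm:upper} is
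\[
O\left(\Big(n+n^{4/5}\big(\tr S/\lambda^2\big)^{1/5}\Big)\log\frac{\epsilon_0}\epsilon\right).
\]
In particular, let $\phi_i(w)=\ell_i(X_i^\top w)$ for given matrices
$X_i\in\reals^{d\times r}$. If the $\phi_i$ are $L$-smooth and their average is
convex, then accuracy $\epsilon$ is reached at an expected cost of
\[
O\left(\Big(n+r^{1/5}\,n^{4/5}\,(L/\lambda)^{2/5}\Big)\log\frac{\epsilon_0}\epsilon\right).
\]
\end{corollary}

Linear predictors are the case $r=1$. To state the lower bound, define
\[
K=\max\big\{k\in[d] ~:~ L_k\ge\sqrt n\,\lambda\,k^2\big\}~,
\]
with $K=0$ if the set is empty. Call an instance \emph{admissible} if the
$\phi_i$ are polynomials of degree at most two, their average is convex,
$P(0)-P(w^*)\le\epsilon_0$, and every single loss satisfies
$\|\nabla\phi_i(u)-\nabla\phi_i(v)\|^2\le(u-v)^\top S(u-v)$ for all $u,v$. An
algorithm may choose its indices, its query points and its output as arbitrary
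measurable functions of a random seed and of the previous answers.

\begin{theorem}\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. Fix any $n$,
$d$, $\lambda$, $S$, $\epsilon_0>0$ and $\epsilon\le\epsilon_0/(K+2)^3$. Suppose
that on every admissible instance an algorithm makes at most $T$ evaluations in
expectation and outputs $w$ with $\E[P(w)-P(w^*)]\le\epsilon$. Then
\[
T~\ge~c_0\,\frac{n\,(K+1)}{\ln(n+K+1)}~.
\]
\end{theorem}

\subsection{The optimal number of passes}

Apply \thmref{thm:upper} with $\tau=\sqrt n\,\lambda(K+1)^2$. Since $L_j<\tau$
for all $j>K$, the cost is
\[
O\big(n\,(K+1)\,\log(2+L_1/\lambda)\,\log(\epsilon_0/\epsilon)\big)~.
\]
Together with \thmref{thm:lower}, this shows that the optimal number of passes
is $\tilde\Theta(K+1)$ for every $S$. Here are three examples, in which
$\bar\kappa=L/(\sqrt n\lambda)\ge1$. The bound of Katyusha~X is
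$\bar\kappa^{1/2}$ passes per halving of the error in all three.
\begin{itemize}
\item If $S=L^2I$, then $K=\min\{d,\lfloor\bar\kappa^{1/2}\rfloor\}$. Under
exactly the assumptions of \cite[Theorem~2]{S15}, the complexity in dimension
$d$ is therefore $\tilde\Theta(n+\min\{nd,\,n^{3/4}\sqrt\kappa\})$.
\item If $L_j=Lj^{-p}$ with $p>0$, then
$K=\min\{d,\lfloor\bar\kappa^{1/(2+p)}\rfloor\}$.
\item If $S$ is $L^2/k$ times a projection of rank
$k=\lfloor\bar\kappa^{2/5}\rfloor$, then $\tr S=L^2$ and $K=k$. So the first
bound of \corref{cor:trace} is optimal up to logarithmic factors. The hard
losses are not linear predictors, and we do not know whether the exponent $2/5$
is optimal for $r=1$.
\end{itemize}

\section{Proofs}

We use two published facts.
\begin{itemize}
\item[(F1)] Under a log-concave probability density on $\reals^d$, every closed
half-space that contains the mean has probability at least $1/e$
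\cite[Section~5]{LV07}.
\item[(F2)] If $\Gamma$ is a $k\times k'$ matrix with independent standard
normal entries, then its operator norm satisfies
$\Pr[\|\Gamma\|\ge\sqrt k+\sqrt{k'}+t]\le e^{-t^2/2}$ for all $t\ge0$
\cite[Theorem~II.13]{DS01}.
\end{itemize}

\subsection{Proof of \thmref{thm:upper}}

We first show that a call to \texttt{Step} takes a constant number of passes.

\begin{lemma}\label{lem:step}
For every $y$, \texttt{Step}$(y)$ makes at most $200n$ evaluations in
expectation, and its output satisfies $g^\top(y-w)\ge\frac12\|g\|_*^2$.
\end{lemma}
\begin{proof}
We have $\nabla H(u)=M^{-1/2}g+u$, and so
$\|\nabla H(u)\|^2-\|u\|^2=\|g\|_*^2+2g^\top(w-y)$. The claimed inequality is
therefore the stopping test. One iteration of the repeat loop makes at most
$3n+3m=111n$ evaluations. It suffices to show that it passes the test with
probability at least $5/9$.

By construction $M\succeq\delta I$, and both $S$ and $\lambda^2I$ are at most
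$(\tau^2/\delta)M$. Hence \eqref{eqn:S} gives
\[
\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(w')\|_*^2
\le\frac2\delta\,(w-w')^\top(S+\lambda^2I)(w-w')
\le\frac{4\tau^2}{\delta^2}\,(w-w')^\top M(w-w')~.
\]
Since $4\tau^2/\delta^2=n$, this says that
\begin{equation}\label{eqn:psi}
\frac1n\sum_i\|\nabla\psi_i(u)-\nabla\psi_i(u')\|^2\le n\,\|u-u'\|^2~.
\end{equation}
The $h_i$ then satisfy the same inequality with $4n$ in place of $n$ on the
right. In particular $H$ is $2\sqrt n$-smooth. It is also $1$-strongly convex.
Let $u^*$ be its minimizer and let $\alpha_i^*=-\nabla\psi_i(u^*)$.

\emph{The SDCA phase.} The identity $u_t=\frac1n\sum_j\alpha_j$ holds initially
and is preserved, so the conditional mean of $v$ is $\nabla H(u_t)$. Following
\cite{S15}, let
\[
C_t=\frac12\|u_t-u^*\|^2+\frac1{2n^2}\sum_j\|\alpha_j-\alpha_j^*\|^2~,
\]
with the $\alpha_j$ taken before step $t$. If this step draws $i$, put
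$\xi=\alpha_i-\alpha_i^*$ and $\zeta=\nabla\psi_i(u_t)-\nabla\psi_i(u^*)$. Then
$v=\xi+\zeta$, and the new value of $\alpha_i-\alpha_i^*$ is $(\xi-\zeta)/2$,
whose squared norm is $\frac12\|\xi\|^2+\frac12\|\zeta\|^2-\frac14\|v\|^2$. The
terms in $\|v\|^2$ cancel, and we get
\[
C_t-C_{t+1}=\frac{v^\top(u_t-u^*)}{2n}+\frac{\|\xi\|^2-\|\zeta\|^2}{4n^2}~.
\]
Take the expectation over $i$, and use \eqref{eqn:psi} and then strong
convexity:
\[
\E_i[C_t-C_{t+1}]
\ge\frac1{2n}\Big(\nabla H(u_t)^\top(u_t-u^*)-\frac12\|u_t-u^*\|^2\Big)
\ge\frac{H(u_t)-H(u^*)}{2n}~.
\]
Initially $\alpha_i-\alpha_i^*=\nabla\psi_i(u^*)-\nabla\psi_i(0)+\nabla H(0)$.
Over a uniform $i$, this vector has mean $-u^*$ and, by \eqref{eqn:psi},
variance at most $n\|u^*\|^2$. Thus
$C_0\le(\frac12+\frac{n+1}{2n})\|u^*\|^2\le\frac32\|u^*\|^2$. Summing over $t$
and using the convexity of $H$,
\begin{equation}\label{eqn:phase1}
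\E[H(s_0)-H(u^*)]\le\frac{2n}m\,C_0\le\frac{\|u^*\|^2}{12}~.
\end{equation}

\emph{The SARAH phase.} Let $\eta=1/(24n)$ and $r_t=v_t-\nabla H(s_t)$. The
sequence $r_t$ is a martingale with $r_0=0$, and
$\E\|r_{t+1}-r_t\|^2\le4n\eta^2\,\E\|v_t\|^2$. Therefore
\[
\sum_{t<m}\E\|r_t\|^2\le4n\eta^2m\sum_{t<m}\E\|v_t\|^2=\frac14\sum_{t<m}\E\|v_t\|^2~.
\]
The smoothness of $H$ gives
\[
H(s_{t+1})\le H(s_t)-\frac\eta2\|\nabla H(s_t)\|^2+\frac\eta2\|r_t\|^2
-\frac\eta2\,(1-2\sqrt n\,\eta)\|v_t\|^2~.
\]
Since $1-2\sqrt n\,\eta\ge1/4$, the last two terms have a non-positive expected
sum over $t<m$. Combining this with \eqref{eqn:phase1},
\[
\E\|\nabla H(u)\|^2\le\frac2{\eta m}\,\E[H(s_0)-H(u^*)]\le\frac{\|u^*\|^2}9~.
\]
By Markov's inequality, $\|\nabla H(u)\|\le\frac12\|u^*\|$ with probability at
least $5/9$. (If $u^*=0$ this holds almost surely.) Strong convexity gives
$\|u-u^*\|\le\|\nabla H(u)\|$, so on this event
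$\|u\|\ge\|u^*\|-\|\nabla H(u)\|\ge\|\nabla H(u)\|$, and the test is passed.
\end{proof}

The rest of the argument holds for every outcome of the random choices. The
next lemma shows that a failed attempt to move separates $z$ from $w^*$ with a
margin.

\begin{lemma}\label{lem:margin}
If a round makes a cut while $P(x)-P(w^*)\ge\Delta$, then
$g^\top(z-w^*)\ge\gamma\|g\|_*$.
\end{lemma}
\begin{proof}
By convexity, $P(w)\le P(x)+g^\top(w-x)$ and $P(w)\le P(w^*)+g^\top(w-w^*)$.
Average these with weights $1-a$ and $a$, noting that $a\in(0,1)$ because
$\delta\ge2\lambda$. With $y=(1-a)x+az$ we obtain
\[
P(w)-P(x)\le-a\,(P(x)-P(w^*))-g^\top(y-w)+a\,g^\top(z-w^*)~.
\]
The left side exceeds $-a\Delta/2$, since the round makes a cut. By
\lemref{lem:step},
\[
a\,g^\top(z-w^*)\ge\frac{a\Delta}2+\frac{\|g\|_*^2}2\ge\sqrt{a\Delta}\,\|g\|_*
=a\gamma\|g\|_*~. \qedhere
\]
\end{proof}

Only a few cuts can have such a margin. This is where the two terms of
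\thmref{thm:upper} come to be added: they are the two parts of the relative
entropy between two Gaussians.

\begin{lemma}\label{lem:cuts}
Suppose that a stage starts at $x_0$ and makes $J$ cuts, all of which satisfy
$g^\top(z-w^*)\ge\gamma\|g\|_*$. Then
\[
J\le11\Big(\frac{8\delta\|x_0-w^*\|^2}{\gamma^2}+D\Big)~.
\]
\end{lemma}
\begin{proof}
Let $\pi_0$ be the initial density, let $c_1,\ldots,c_J$ be the functions used
in the cuts, and let $W=\int\pi_0\,e^{-c_1-\dots-c_J}$ be the final total
weight. At each cut, the half-space $\{v:g^\top(v-z)\ge0\}$ carries at least a
quarter of the current weight by (F1), and $c\ge1$ on it. The total weight is
therefore multiplied by at most $1-\frac14(1-\frac1e)\le e^{-0.158}$. Hence
$\ln W\le-0.158\,J$.

For a bound in the other direction, let $\rho$ be the density of
$\mathcal N(w^*,\frac{\gamma^2}{16}M^{-1})$. Fix a cut and let $v\sim\rho$. Then
$g^\top(v-w^*)=\frac\gamma4\|g\|_*\,\xi$, where $\xi$ is standard normal. The
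margin gives
\[
c(v)\le\max\{0,\ \xi/2-1\}\le\xi^2/16~,
\]
so $\E_\rho[c]\le1/16$. By Jensen's inequality,
\[
\ln W=\ln\E_\rho\Big[\frac{\pi_0}\rho\,e^{-c_1-\dots-c_J}\Big]
\ge-\mathrm{KL}(\rho\,\|\,\pi_0)-\frac J{16}~.
\]
As $0.158-\frac1{16}>\frac1{11}$, we get $J\le11\,\mathrm{KL}(\rho\,\|\,\pi_0)$.
Finally,
\[
\mathrm{KL}(\rho\,\|\,\pi_0)=\frac{8\delta\|x_0-w^*\|^2}{\gamma^2}
+\frac12\ln\det\frac M\delta+\frac12\big(\tr(\delta M^{-1})-d\big)~,
\]
and the last term is non-positive because $M\succeq\delta I$.
\end{proof}

We can now prove the theorem. If $g=0$ in some round, the output is $w^*$.
Otherwise, we claim that a stage that starts with $P(x_0)-P(w^*)\le2\Delta$
ends with $P(x)-P(w^*)\le\Delta$. Suppose not. Then the sub-optimality exceeds
$\Delta$ throughout the stage. Each move lowers it by at least $a\Delta/2$, so
there are fewer than $2/a=32\sqrt{\delta/\lambda}$ moves. Strong convexity gives
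$\|x_0-w^*\|^2\le4\Delta/\lambda$. By Lemmas~\ref{lem:margin}
and~\ref{lem:cuts}, the number of cuts is at most
\[
11\Big(\frac{32\,a\,\delta}\lambda+D\Big)=22\sqrt{\delta/\lambda}+11D~.
\]
The stage would then have fewer than $N$ rounds, a contradiction.

By induction over the stages, the output has sub-optimality at most $\epsilon$.
By \lemref{lem:step}, the expected cost, including the computation of
$P(w^{(0)})$, is at most $n+200\,nN\lceil\log_2(\epsilon_0/\epsilon)\rceil$.
The theorem follows because
$n\sqrt{\delta/\lambda}=\sqrt2\,n^{3/4}\sqrt{\tau/\lambda}\ge n$. \qed

\subsection{Proof of \corref{cor:trace}}

Let $Q=\max\{1,(\tr S/(n\lambda^2))^{1/5}\}$ and $\tau=\sqrt n\,\lambda Q^2$.
Then $n^{3/4}\sqrt{\tau/\lambda}=nQ$. Since $\ln_+x\le x^2$, we also have
$D\le\tr S/\tau^2=\tr S/(n\lambda^2Q^4)\le Q$. This proves the first bound.

For the second, let $U_i$ be the orthogonal projection onto the column space of
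$X_i$. The loss $\phi_i$ is invariant under translations orthogonal to this
space, so $\nabla\phi_i(w)=\nabla\phi_i(U_iw)$. Hence
$\|\nabla\phi_i(u)-\nabla\phi_i(v)\|\le L\|U_i(u-v)\|$, and \eqref{eqn:S} holds
with $S=\frac{L^2}n\sum_iU_i$. The trace of this matrix is at most $rL^2$. \qed

\subsection{Proof of \thmref{thm:lower}}

We construct $n$ random matrices of size $k\times k$ such that $nk/2$
matrix-vector products do not reveal the smallest eigenvalue of their average.
We then show that a fast optimization method would reveal it.

\paragraph{The distribution.}
Let $\mathbb S$ be the space of symmetric $k\times k$ matrices, with inner
product $\langle B,B'\rangle=\tr(BB')$ and norm $\|\cdot\|_F$. Its dimension is
$\nu=k(k+1)/2\le k^2$. A standard Gaussian element $G$ of $\mathbb S$ has the law
of $(\Gamma+\Gamma^\top)/2$ for a $k\times k$ matrix $\Gamma$ as in (F2). Let
$A\in\mathbb S$ have density $Z^{-1}e^{-\tr A}$ on the positive definite cone.
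This is the Wishart law of $\frac12\Gamma\Gamma^\top$ for $\Gamma$ of size
$k\times(k+1)$. We have
\begin{equation}\label{eqn:tails}
\Pr[\|G\|\ge4\sqrt k]\le e^{-2k},\qquad
\Pr[\|A\|>8k]\le e^{-k/2},\qquad
\Pr[\lmin(A)>t]=e^{-kt}\quad(t\ge0).
\end{equation}
The first two follow from (F2), and the third from the substitution
$A\mapsto A+tI$.

Let $G_1,\ldots,G_n$ be standard Gaussian, independent of each other and of
$A$, with average $\bar G$. Set
\[
A_i=A+\sigma(G_i-\bar G)~,\qquad \sigma=40\sqrt{nk}~.
\]
From now on, $A$ denotes the average of the tuple $\bA=(A_1,\ldots,A_n)$, which
agrees with the notation above. The density of the tuple on $\mathbb S^n$ is
\begin{equation}\label{eqn:p}
p(\bA)~\propto~\mathbf 1[A\succ0]\,
\exp\Big(-\tr A-\frac1{2\sigma^2}\sum_i\|A_i-A\|_F^2\Big)~.
\end{equation}
We compare it with the density $q$ of the independent tuple
$(\sigma G_1,\ldots,\sigma G_n)$.

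\begin{lemma}\label{lem:ratio}
If $\|A\|\le8k$, then $p(\bA)\le e^{13k^2}q(\bA)$.
\end{lemma}
\begin{proof}
We may assume that $A\succ0$. Under both $p$ and $q$, the deviations
$(A_i-A)_i$ are independent of $A$, and they have the same law. Under $q$, the
average has the law of $40\sqrt k\,G$. Since $\|A\|_F^2\le8k\tr A$,
\[
\frac{p(\bA)}{q(\bA)}
=\frac{40^\nu(2\pi k)^{\nu/2}}Z\exp\Big(-\tr A+\frac{\|A\|_F^2}{3200k}\Big)
\le\frac{40^\nu(2\pi k)^{\nu/2}}Z~.
\]
The matrix $4kI+\sqrt k\,G$ has density at most $(2\pi k)^{-\nu/2}$. By
\eqref{eqn:tails}, it lies in $\{B:0\prec B\prec8kI\}$ with probability at least
$1/2$. This set therefore has volume at least $\frac12(2\pi k)^{\nu/2}$, and so
$Z\ge\frac12(2\pi k)^{\nu/2}e^{-8k^2}$. The ratio is thus at most
$2\cdot40^{k^2}e^{8k^2}\le e^{13k^2}$.
\end{proof}

\paragraph{The testing problem.}
A \emph{test} adaptively requests products $A_iv$ and then answers yes or no.
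It \emph{errs} if it answers yes when $\lmin(A)\le1/k$, or no when
$\lmin(A)>2/k$.

\begin{lemma}\label{lem:test}
Let $k\ge10$ and $\bA\sim p$. Every randomized test that requests at most
$nk/2$ products errs with probability greater than $1/50$.
\end{lemma}
\begin{proof}
By fixing the seed, we may assume that the test is deterministic. By linearity,
we may also assume that the vectors submitted to each $A_i$ are orthonormal.
Let $\Pi_i$ be the orthogonal projection onto their span at the end of the run,
and let $\bar\Pi=\frac1n\sum_i\Pi_i$. Then $\sum_i\tr\Pi_i\le nk/2$. Let
$\mathcal F$ be the transcript of the run, and define
\[
Y=\sum_i\langle A_i,\Pi_i\rangle=\sum_{\text{requests }(i,v)}v^\top A_iv~.
\]
Both $Y$ and the $\Pi_i$ are functions of $\mathcal F$.

The tuples that produce a given transcript form an affine subspace of
$\mathbb S^n$, parallel to
\[
V=\{(B_1,\ldots,B_n)\in\mathbb S^n: B_i\Pi_i=0\text{ for all }i\}~.
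\]
Under $q$, conditioned on $\mathcal F$, the orthogonal projection of $\bA$ onto
$V$ is $\sigma$ times a standard Gaussian in $V$. The same holds for every
prefix of the transcript. Indeed, by induction, each answer reveals the
projection of the remaining Gaussian onto a subspace determined by the past,
and this is independent of its projection onto the orthogonal complement.

\emph{Bounding $Y$.} When $(i,v)$ is requested, $vv^\top$ is a unit vector in the
part of $\mathbb S$ in which $A_i$ is still unrevealed. So under $q$ the term
$v^\top A_iv$ is $\mathcal N(0,\sigma^2)$ given the past. There are at most
$nk/2$ terms, and the Chernoff bound gives
\[
\Pr\nolimits_q[Y>\sigma^2k/8]\le\exp\Big(-\frac{(\sigma^2k/8)^2}{\sigma^2nk}\Big)=e^{-25k^2}~.
\]
By \lemref{lem:ratio} and \eqref{eqn:tails},
\begin{equation}\label{eqn:Y}
\Pr\nolimits_p[Y>\sigma^2k/8]\le e^{-k/2}+e^{-12k^2}\le0.01~.
\end{equation}

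\emph{A shift that the test cannot see.} Define $\bA'$ by
$A_i'=A_i-\frac1k(I-\Pi_i)$. Its average is $A'=A-\frac1k(I-\bar\Pi)$, and
$A_i'-A'=A_i-A+\frac1k(\Pi_i-\bar\Pi)$. Suppose that $\lmin(A)>1/k$ and
$Y\le\sigma^2k/8$. Then $A'\succ0$, and \eqref{eqn:p} yields
\begin{align}
\ln\frac{p(\bA')}{p(\bA)}
&=1-\frac{\tr\bar\Pi}k-\frac{Y-n\langle A,\bar\Pi\rangle}{k\sigma^2}
 -\frac1{2k^2\sigma^2}\sum_i\|\Pi_i-\bar\Pi\|_F^2 \nonumber\\
&\ge1-\frac12-\frac18-\frac1{6400k^2}~\ge~\frac13~. \label{eqn:gain}
\end{align}
Here we used $\langle A,\bar\Pi\rangle\ge0$ and
$\sum_i\|\Pi_i-\bar\Pi\|_F^2\le\sum_i\tr\Pi_i\le nk/2$.

Given $\mathcal F$, the difference $\bA'-\bA$ is a fixed element of $V$, and
under $q$ the conditional density of $\bA$ on its affine subspace is
proportional to $q$. Lebesgue measure on this subspace is translation
invariant, so
\begin{equation}\label{eqn:shift}
\E_q\Big[\frac{p(\bA)}{q(\bA)}\,\Big|\,\mathcal F\Big]
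=\E_q\Big[\frac{p(\bA')}{q(\bA)}\,\Big|\,\mathcal F\Big]~.
\end{equation}
Let $\mathcal E$ be the event that the test answers yes and $Y\le\sigma^2k/8$.
It is determined by $\mathcal F$. By \eqref{eqn:shift} and \eqref{eqn:gain},
\[
\Pr\nolimits_p[\mathcal E]=\E_q\Big[\mathbf 1_{\mathcal E}\,\frac{p(\bA')}{q(\bA)}\Big]
\ge e^{1/3}\,\Pr\nolimits_p[\mathcal E\text{ and }\lmin(A)>1/k]~.
\]
The test errs on the rest of $\mathcal E$, so its error probability is at least
$(1-e^{-1/3})\Pr_p[\mathcal E]\ge\frac14\Pr_p[\mathcal E]$. If the error
probability were at most $0.02$, then \eqref{eqn:tails} and \eqref{eqn:Y} would
give $\Pr_p[\mathcal E]\ge e^{-2}-0.02-0.01>0.1$. The error probability would
then exceed $0.025$, a contradiction.
\end{proof}

\paragraph{Small $K$.}
Consider an algorithm as in the theorem. We first show that $T\ge n/2$. Choose
an index $i$ and a sign uniformly at random, let
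$\phi_i(w)=\pm n\sqrt{2\lambda\epsilon_0}\,e_1^\top w$, and let the other losses
be zero. This instance is admissible, with $P(w^*)=-\epsilon_0$, and so is the
instance in which all losses are zero. With probability at least $1-T/n$, the
run on the zero instance never queries $i$. In that case the two runs coincide,
and the output $w$ does not depend on the sign. For any fixed $w$, the average
of $P(w)-P(w^*)$ over the sign is at least $\epsilon_0$. Thus
$(1-T/n)\epsilon_0\le\epsilon\le\epsilon_0/2$, as claimed.

Now let $k=\lfloor K/20\rfloor$, and let $k_0\ge10$ be a large universal
constant. If $k<\max\{k_0,\ln n\}$, then $K+1=O(\ln(n+1))$ and the bound
$T\ge n/2$ proves the theorem. So assume that $k\ge\max\{k_0,\ln n\}$.

\paragraph{From optimization to testing.}
Replacing $P(w)$ by $\theta_1P(\theta_2w)$, with $\theta_1,\theta_2>0$,
multiplies $\lambda$ and all the $L_j$ by $\theta_1\theta_2^2$, multiplies
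sub-optimalities by $\theta_1$, and leaves $K$ unchanged. We may therefore
assume that $\lambda=1/k$ and $\epsilon_0=2\lambda$.

Draw $\bA\sim p$. By \eqref{eqn:tails}, except with probability
$e^{-k/2}+ne^{-2k}\le2e^{-k/2}$,
\begin{equation}\label{eqn:norms}
\max_i\|A_i\|\le8k+8\sigma\sqrt k\le400\sqrt n\,\lambda k^2\le\sqrt n\,\lambda K^2\le L_K\le L_k~.
\end{equation}
Write $\tilde w=(e_1^\top w,\ldots,e_k^\top w)$. For $b\in\reals^k$ with
$\|b\|\le1$, define
\[
\phi_i(w)=\tfrac12\,\tilde w^\top A_i\tilde w-2\lambda\,b^\top\tilde w~,
\qquad R=2\lambda(A+\lambda I)^{-1}~.
\]
The average loss is convex, $\tilde w^*=Rb$, and
$P(0)-P(w^*)=\lambda\,b^\top Rb\le2\lambda$. So the instance is admissible
whenever \eqref{eqn:norms} holds. An evaluation can be simulated with one
product. On an admissible instance, strong convexity shows that the output of
the algorithm satisfies $\E\|\tilde w-Rb\|^2\le2\epsilon/\lambda\le4/k^3$. By
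Markov's inequality, except with probability $4/k$,
\begin{equation}\label{eqn:solve}
\|\tilde w-Rb\|\le1/k~.
\end{equation}

Consider the following test, with $J=\lceil3\ln k\rceil$. Draw $b_0$ uniformly
from the unit sphere. For $j=0,\ldots,J-1$, run the algorithm with $b=b_j$ and a
fresh seed, and let $b_{j+1}$ be the resulting $\tilde w$. Stop and answer no if
some $\|b_j\|$ exceeds $1$, or if the number of products is about to exceed
$nk/2$. Otherwise, answer yes exactly when $\|b_J\|\le4/k$.

Suppose that \eqref{eqn:norms} holds, that the budget is not exceeded, and that
all runs satisfy \eqref{eqn:solve}.
\begin{itemize}
\item If $\lmin(A)>2/k$, then $\|R\|\le2/3$ and
$\|b_{j+1}\|\le\frac23\|b_j\|+\frac1k$. All the $b_j$ stay in the unit ball, and
$\|b_J\|\le(2/3)^J+3/k\le4/k$. The answer is yes.
\item If $\lmin(A)\le1/k$, then $R$ has a unit eigenvector $v$, independent of
$b_0$, with eigenvalue at least $1$. Hence
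$|v^\top b_{j+1}|\ge|v^\top b_j|-1/k$, and the answer is no unless
$|v^\top b_0|\le(J+4)/k$. The probability of this exception tends to zero with
$k$, because $\sqrt k\,v^\top b_0$ converges in law to a standard normal and
$(J+4)/\sqrt k\to0$.
\end{itemize}
Under \eqref{eqn:norms}, the runs request at most $JT$ products in expectation,
so the budget is exceeded with probability at most $2JT/(nk)$. Altogether, the
test errs with probability at most
\[
\frac{2JT}{nk}+2e^{-k/2}+\frac{4J}k+o(1)~,
\]
where the $o(1)$ term depends only on $k$. For $k_0$ large enough, the last
three terms sum to at most $1/100$. \lemref{lem:test} then forces
$T\ge nk/(200J)$. Since $k=\lfloor K/20\rfloor\ge10$ and $J=O(\ln K)$, this
proves the theorem. \qed

\end{document}
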